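# A Short Proof of the Error Bound for Sketch-based Traffic Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network operator can detect traffic anomalies by measuring the distance from an observation to the principal subspace of recent traffic. Because that traffic is costly to store, the paper *Sketch-based Network-wide Traffic Anomaly Detection* replaces it by a random sketch maintained with variance histograms. Its main theorem bounds the resulting change in the distance, for traffic that is independent of the random projection and has a positive spectral gap. We give a short, self-contained proof of that theorem with its stated constant and probability. The proof consists of one application of Jensen's inequality, one trace inequality and one comparison of two quadratic functions. It needs no Johnson–Lindenstrauss lemma, no estimate of the singular values of the sketch and no canonical angles.

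## 1 INTRODUCTION

An attack that is spread over many flows may look harmless at every single monitor. Principal Component Analysis (PCA) can expose it, since ordinary traffic tends to stay near a subspace of low dimension [2]. Finding this subspace directly requires an $n\times m$ matrix of traffic volumes, for $n$ time intervals and $m$ flows.

The authors of [1] reduce this cost in two stages. Their Simple Sketch Method (SSM) replaces the $n$ rows by $l$ random linear combinations. Their Advanced Sketch Method (ASM) maintains these combinations in small space by letting each flow forget part of its past. Their main result, Theorem 4 of [1], says that ASM nearly preserves the anomaly distance. Theorem 2 of [1] is its counterpart for SSM.

The analysis in [1] passes through norm preservation, singular value estimates, a covariance estimate in two eigenbases, the $\sin\Theta$ theorem and a quoted guarantee for variance histograms. We show that three elementary lemmas are enough.

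### 1.1 Our Contribution

1) We prove Theorem 4 of [1] with its stated constant and probability (Theorem 2 and Corollary 1 below). We also prove its SSM counterpart, after correcting the misprints listed in Sec. 2.3.

2) We bound the projection error by reducing the whole matrix to a single entry, whose exponential moment is read off from a power series.

3) We treat the projection error and the histogram error in one trace inequality, which involves only the spectral gap of the original traffic.

4) We derive the accuracy of the histogram directly from its merging rules. No result cited in this paper is used as a step of a proof.

### 1.2 Related work

Lakhina et al. [2] introduced the subspace method for network-wide traffic. Huang et al. [3] studied it when monitors filter their data, and Sharan et al. [4] bounded the effect of matrix sketches on PCA anomaly scores. We know of no later proof of the ASM theorem itself, but each of its three parts has close precedents.

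Sarlós [5] approximated matrix products by random projection. Kane and Nelson [6, Sec. 6] removed his union bound by combining the entrywise errors with Minkowski's inequality. Lemma 1 takes this averaging idea from them, and up to constants its statement follows from their work. The power series estimate is Bernstein's classical one, and taking $\cosh$ of a norm is a known device, used for example by Pinelis [7].

Davis and Kahan [8] proved the $\sin\Theta$ theorem, and Yu et al. [9] gave a version involving only the unperturbed gap. Closest to Lemma 2 is the variational argument of Vu and Lei [10, Lemma 4.2 and Corollary 4.1]. Our Eq. (6) is their curvature lemma, an inequality that Li [11] traces to Kovač-Striko and Veselić. The facts about projectors in Eq. (5) are also classical [12].

Babcock et al. [13] maintained variances over sliding windows with histograms. The histogram used in [1], and its accuracy guarantee, are due to Zhang and Guan [14]. Lemma 3 proves the form of that guarantee which we need.

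Sec. 2 fixes the notation and states the target. Sec. 3 treats SSM, and Sec. 4 treats ASM. Sec. 5 compares our proof with the shortest one that we can assemble from the works above, and Sec. 6 concludes.

## 2 PROBLEM DEFINITION

### 2.1 Background

Let $x_{ij}$ be the volume of flow $j$ in interval $i$, and let $W=\{t-n+1,\dots,t\}$ be the current window. The $n\times m$ matrix $Y$ has entries $x_{ij}-\bar x_j$ for $i\in W$, where $\bar x_j$ is the mean of flow $j$ over $W$. We write $\eta_1^2\ge\dots\ge\eta_m^2$ for the eigenvalues of $Y^TY$. We fix $1\le r<m$ and assume throughout that

$$\Delta=\eta_r^2-\eta_{r+1}^2>0 .$$

In particular $Y\ne0$ and $n\ge2$.

The traffic is fixed, and the only randomness is an $n\times l$ matrix $R=(\rho_{ik})$. Its entries are independent copies of a symmetric random variable $\rho$ with

$$E\rho^2=1,\qquad E\rho^{2q}\le(2q-1)!!\quad(q\ge2). \tag{1}$$

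The standard normal distribution, which the proofs of [1] assume, satisfies Eq. (1) with equality. Random signs also satisfy it. Sparse projections are discussed in Sec. 5.

We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\log$ for the natural logarithm. We put $c=0.116$.

### 2.2 Anomaly Distance Definition

**Definition 1:** Let $M$ be a matrix with $m$ columns. Its *principal projector* $P_M$ is the orthogonal projector onto the span of $r$ leading orthonormal eigenvectors of $M^TM$, with ties broken arbitrarily. The *anomaly distance* of $y\in\mathbb R^m$ is $d_M(y)=\|(I-P_M)y\|$.

Since $0\le d_M(y)\le\|y\|$ and $\Delta\le\|Y\|_F^2$, we always have

$$|d_M(y)-d_Y(y)|\le\frac{1}{\Delta}\|Y\|_F^2\|y\|. \tag{2}$$

### 2.3 Objective of this research

Let $\hat Z$ be the ASM sketch with accuracy parameter $\varepsilon$. Theorem 4 of [1] asserts that if $l>C\varepsilon^{-2}\log n$ for a sufficiently large constant $C$, then

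$$|d_{\hat Z}(y)-d_Y(y)|\le\frac{2\sqrt{2\varepsilon}}{\Delta}\|Y\|_F^2\|y\| \tag{3}$$

with probability at least $1-2e^{-C/(2\varepsilon)}$. We prove this for every $C>0$, simultaneously for all $y$.

Theorem 2 of [1] is the analogous bound for SSM, with $2\sqrt\varepsilon$ in place of $2\sqrt{2\varepsilon}$. It is printed with $\|Y\|_F$ instead of $\|Y\|_F^2$, which cannot hold because rescaling $Y$ does not change the left side. Its printed condition on $l$ also omits $\varepsilon$. We read it with $\|Y\|_F^2$, and with the condition $l>C\varepsilon^{-2}\log n$ and the probability $1-2n^{-C/4}$ that appear in Lemma 3 of [1].

## 3 SIMPLE SKETCH METHOD (SSM)

### 3.1 Algorithm

The monitors share the matrix $R$ and compute the columns of $Z=R^TY/\sqrt l$. The operation center then scores an observation $y$ by $d_Z(y)$.

### 3.2 Error Bound Analysis

The first lemma controls the random projection.

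**Lemma 1:** Let $X$ be a fixed $n\times m$ matrix and let $S=R^TX/\sqrt l$. For $0<\tau\le1/\sqrt2$,

$$\Pr\left(\|S^TS-X^TX\|_F>\tau\|X\|_F^2\right)\le2e^{-cl\tau^2}.$$

*Proof:* We may assume $\|X\|_F=1$. Write the columns of $X$ as $\sqrt{p_i}\,u_i$, with unit vectors $u_i$ and $\sum_ip_i=1$. Then $F=\|S^TS-X^TX\|_F$ satisfies

$$F^2=\sum_{i,j}p_ip_j\,\xi_{ij}^2 .$$

Here $\xi_{ij}$ is the average of $l$ independent copies of $H-EH$, where $H=(g^Tu_i)(g^Tu_j)$ and $g$ is a column of $R$. The function $x\mapsto\cosh(l\theta\sqrt x)$ is convex on $[0,\infty)$, since it is a power series in $x$ with nonnegative coefficients. Jensen's inequality gives

$$E\cosh(l\theta F)\le\sum_{i,j}p_ip_j\,E\cosh(l\theta\xi_{ij}). \tag{4}$$

For a unit vector $u$ we have $E(g^Tu)^{2q}\le(2q-1)!!$. Indeed, on expanding the power, the terms with an odd exponent have mean zero, and by Eq. (1) the other means are at most their Gaussian values. The Cauchy–Schwarz inequality now gives

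$$\frac{E|H|^q}{q!}\le\frac{(2q-1)!!}{q!}\le\frac32\cdot2^{q-2}\qquad(q\ge2).$$

Summing the exponential series, we obtain for $|\theta|\le1/7$

$$Ee^{\theta H}\le1+\theta EH+\frac{3\theta^2}{2(1-2|\theta|)}\le e^{\theta EH+2.1\theta^2}.$$

By independence, the right side of Eq. (4) is at most $e^{2.1l\theta^2}$. Markov's inequality with $\theta=\tau/5<1/7$ yields

$$\Pr(F>\tau)\le2e^{-l\theta\tau+2.1l\theta^2}=2e^{-cl\tau^2}.\qquad\square$$

The second lemma is deterministic. Its intermediate matrix $X$ will be $Y$ for SSM, and the traffic that the histograms retain for ASM.

**Lemma 2:** For every $n\times m$ matrix $X$, every $l\times m$ matrix $S$ and every $y$,

$$|d_S(y)-d_Y(y)|\le\frac{\|Y-X\|_F\|Y+X\|_F+\sqrt2\,\|S^TS-X^TX\|_F}{\Delta}\,\|y\|.$$

*Proof:* Let $P=P_Y$, $Q=P_S$ and

$$D=P-Q=P(I-Q)-(I-P)Q.$$

The two products have orthogonal ranges, and each has squared Frobenius norm $\sigma^2=r-\operatorname{tr}(PQ)$, where $\sigma\ge0$. Therefore

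$$\|D\|_F^2=2\sigma^2,\qquad\|Dy\|^2\le\sigma^2\|(I-Q)y\|^2+\sigma^2\|Qy\|^2=\sigma^2\|y\|^2. \tag{5}$$

Thus $|d_S(y)-d_Y(y)|\le\|Dy\|\le\sigma\|y\|$, and it remains to bound $\sigma$.

In the semidefinite order, $Y^TYP\succeq\eta_r^2P$ and $Y^TY(I-P)\preceq\eta_{r+1}^2(I-P)$. Taking traces against the positive semidefinite matrices $I-Q$ and $Q$, respectively, we get

$$\operatorname{tr}(Y^TYD)\ge\eta_r^2\sigma^2-\eta_{r+1}^2\sigma^2=\Delta\sigma^2. \tag{6}$$

The same argument with $Y$ and $S$ exchanged gives $\operatorname{tr}(S^TSD)\le0$. Since $D$ is symmetric,

$$\begin{aligned}
\Delta\sigma^2&\le\operatorname{tr}\big((Y^TY-S^TS)D\big)\\
&=\operatorname{tr}\big((Y-X)D(Y+X)^T\big)+\operatorname{tr}\big((X^TX-S^TS)D\big)\\
&\le\sigma\|Y-X\|_F\|Y+X\|_F+\sqrt2\,\sigma\|S^TS-X^TX\|_F .
\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality and Eq. (5). If $\sigma>0$ we divide by $\Delta\sigma$, and if $\sigma=0$ there is nothing to prove. $\square$

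**Theorem 1:** Under the assumptions of Sec. 2.1, let $\varepsilon>0$. With probability at least $1-2e^{-2cl\varepsilon}$, all $y$ satisfy

$$|d_Z(y)-d_Y(y)|\le\frac{2\sqrt\varepsilon}{\Delta}\|Y\|_F^2\|y\|. \tag{7}$$

If $l>C\varepsilon^{-2}\log n$, then Eq. (7) holds for all $y$ with probability at least $1-2n^{-C/4}$.

*Proof:* For $\varepsilon\ge1/4$, the bound always holds by Eq. (2). Otherwise, apply Lemmas 1 and 2 with $X=Y$ and $\tau=\sqrt{2\varepsilon}$. In this case $l>C\varepsilon^{-2}\log n$ gives $2cl\varepsilon>8cC\log n>\frac C4\log n$. $\square$

## 4 ADVANCED SKETCH METHOD (ASM)

### 4.1 Algorithm

#### 4.1.1 Variance Histograms

We describe one flow and omit its index $j$. For a nonempty set $T$ of intervals, let $n_T$ be its size, $\mu_T$ its mean volume and $V_T=\sum_{i\in T}(x_i-\mu_T)^2$. Define

$$f_T(a)=\sum_{i\in T}(x_i-a)^2=V_T+n_T(a-\mu_T)^2 .$$

The histogram of [1, Fig. 7] is a list of buckets, each of which summarizes a run of consecutive intervals. Every new interval enters as a bucket of its own. A bucket is deleted as soon as its oldest interval leaves the window. Two adjacent buckets are merged into their union $A$ only when

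$$V_{A\cup B}-V_B\le\frac\varepsilon3V_B,\qquad n_A\le\frac\varepsilon{10}n_B,\qquad n_A+n_B\le\frac n2, \tag{8}$$

where $B$ is the union of the buckets that are newer than $A$ at that moment.

The surviving buckets cover a nonempty final segment $K$ of $W$. This segment may differ from flow to flow. It does not depend on $R$, because Eq. (8) involves only the traffic.

#### 4.1.2 Sketch Computation Algorithm

Each bucket stores the sums of $\rho_{ik}x_i$ and of $\rho_{ik}$ over its intervals. From them the monitor forms

$$\hat z_k=\frac1{\sqrt l}\Big(\sum_{i\in K}\rho_{ik}x_i-a\sum_{i\in K}\rho_{ik}\Big),\qquad k=1,\dots,l.$$

Eq. (86) of [1], on which the analysis there rests, has $a=\mu_W$. Eq. (79) of [1] uses the retained mean $a=\mu_K$, printed with a stray factor $n_K$ that must be dropped to obtain a centered sum. We allow either choice $a\in\{\mu_W,\mu_K\}$.

Let $\hat Y$ be the matrix whose column for this flow equals $x_i-a$ on $K$ and zero on $W\setminus K$. Then $\hat Y$ is a fixed matrix, and the ASM sketch is $\hat Z=R^T\hat Y/\sqrt l$.

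### 4.2 Error Bound Analysis

The merging rules make $f_A$ small compared with $f_B$ at *every* center $a$. Such a comparison survives when $A$ shrinks and $B$ grows, so we need not follow how the means drift after a merge.

**Lemma 3:** If $0<\varepsilon\le1$, then $\|\hat Y\|_F\le\|Y\|_F$ and $\|Y-\hat Y\|_F^2\le\frac\varepsilon2\|Y\|_F^2$.

*Proof:* Consider a merge, with $A$ and $B$ as in Eq. (8). Then

$$\frac\varepsilon3V_B\ge V_{A\cup B}-V_B=V_A+\frac{n_An_B}{n_A+n_B}(\mu_A-\mu_B)^2\ge\frac{10}{11}f_A(\mu_B).$$

For every real $a$, the triangle and Cauchy–Schwarz inequalities therefore give

$$f_A(a)\le\left(\sqrt{\tfrac{11\varepsilon}{30}V_B}+\sqrt{\tfrac{\varepsilon}{10}n_B}\,|a-\mu_B|\right)^2\le\left(\frac{11\varepsilon}{30}+\frac\varepsilon{10}\right)f_B(a)\le\frac\varepsilon2f_B(a). \tag{9}$$

Now fix a flow, and let $v$ and $\hat v$ be its columns in $Y$ and $\hat Y$. If $K=W$, then $\hat v=v$. Otherwise, the most recently deleted bucket $A$ contains $W\setminus K$ as well as an expired interval. Hence $A$ was formed by a merge. The set $B$ of that merge is newer than $A$, so $B\subseteq K$.

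For either choice of $a$ we have $\hat v^T(v-\hat v)=n_K(\mu_K-a)(a-\mu_W)=0$. Thus $\|\hat v\|\le\|v\|$, and by Eq. (9),

$$\|v-\hat v\|^2=\|v\|^2-\|\hat v\|^2\le f_W(a)-f_K(a)\le f_A(a)\le\frac\varepsilon2f_K(a)=\frac\varepsilon2\|\hat v\|^2 .$$

Summing over the flows proves both claims. $\square$

We can now prove the main theorem.

**Theorem 2:** Under the assumptions of Sec. 2.1, let ASM run with parameter $\varepsilon>0$. With probability at least $1-2e^{-cl\varepsilon}$, all $y$ satisfy

$$|d_{\hat Z}(y)-d_Y(y)|\le\frac{2\sqrt{2\varepsilon}}{\Delta}\|Y\|_F^2\|y\|.$$

*Proof:* For $\varepsilon\ge1/8$, the bound always holds by Eq. (2). Otherwise, Lemma 3 gives

$$\|Y-\hat Y\|_F\|Y+\hat Y\|_F\le\sqrt{2\varepsilon}\,\|Y\|_F^2 .$$

Lemma 1 with $X=\hat Y$ and $\tau=\sqrt\varepsilon$ gives, with the stated probability,

$$\sqrt2\,\|\hat Z^T\hat Z-\hat Y^T\hat Y\|_F\le\sqrt{2\varepsilon}\,\|Y\|_F^2 .$$

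Insert both bounds into Lemma 2, with $X=\hat Y$ and $S=\hat Z$. $\square$

It remains to express the probability as in [1], for all window lengths.

**Corollary 1 (Theorem 4 of [1]):** In the setting of Theorem 2, let $C>0$ and $l>C\varepsilon^{-2}\log n$. Then Eq. (3) holds for all $y$ with probability at least $1-2\min\{e^{-C/(2\varepsilon)},\,n^{-C/4}\}$.

*Proof:* By Eq. (2) we may assume $\varepsilon<1/8$. The exponent in Theorem 2 satisfies $cl\varepsilon>cC\varepsilon^{-1}\log n$. This exceeds $\frac C4\log n$ for all $n\ge2$, and it exceeds $C/(2\varepsilon)$ for $n>320$.

For $n\le320$ no merge occurs, since Eq. (8) would force $n\ge20n_A/\varepsilon>320$. Hence $\hat Z=Z$, and Theorem 1 with parameter $2\varepsilon$ gives Eq. (3) with exponent $4cl\varepsilon$. This exceeds $C/(2\varepsilon)$ when $n\ge3$, because $4c\log3>1/2$.

For $n=2$, the columns of $Y$ are multiples of one unit vector $u$, so $r=1$ and $d_Z=d_Y$ unless $R^Tu=0$. For a column $g$ of $R$ we have $E(g^Tu)^2=1$ and $E(g^Tu)^4\le3$, so $\Pr(g^Tu\ne0)\ge1/3$ by the Cauchy–Schwarz inequality. The failure probability is therefore at most $(2/3)^l\le e^{-C/(2\varepsilon)}$. $\square$

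## 5 DISCUSSIONS

The shortest alternative proof that we can assemble from the literature combines [6], [10] and [14]. Ours has the same three parts and differs in each of them.

- **Projection.** The route through [6] proves a Johnson–Lindenstrauss tail bound, integrates it into a moment bound, polarizes, applies Minkowski's inequality and converts a suitably chosen moment back into a tail bound. Lemma 1 works with one exponential moment throughout. The vector tail bound, the integration, the polarization and the choice of moment all disappear.

- **Perturbation.** The bound in [10] is in the Frobenius norm. Passing to a single observation without losing a factor $\sqrt2$ normally uses the description of $P-Q$ by canonical angles [12, Theorem I.5.5]. In Lemma 2, one splitting of $P-Q$ gives that step and the curvature inequality together. The histogram error enters the same trace, so it needs no covariance estimate of its own.

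- **Histogram.** The appeal to the accuracy theorem of [14] is replaced by Eq. (9). This also gives $\varepsilon/2$ where [1] quotes $\varepsilon$, so the two sources of error each take half of the constant $2\sqrt{2\varepsilon}$.

The proof also avoids three steps of [1] that would need repair. Its Eqs. (44) and (51) apply a bound for fixed vectors to vectors that depend on $R$. Its Eqs. (91) and (92) use the triangle inequality for squared norms. After its Eqs. (69) and (96), a gap involving the sketch is replaced by $\Delta$ through an approximate equality.

Theorem 2 shows that $l\ge9\varepsilon^{-1}\log(2/\delta)$ rows suffice for failure probability $\delta$, whatever the values of $n$ and $m$. The factor $\varepsilon^{-2}$ in [1] is thus more than Eq. (3) requires. This order of magnitude can also be obtained from [6].

The sparse projections mentioned in [1] take each of the values $\pm\sqrt s$ with probability $1/(2s)$, and are zero otherwise. Their moments are $E\rho^{2q}=s^{q-1}$, so Eq. (1) holds for $1\le s\le3$. For $s>3$, put $\kappa=s/3$, so that $E\rho^{2q}\le\kappa^q(2q-1)!!$. The proof of Lemma 1 then applies to $H/\kappa$ and $\tau/\kappa$. Eqs. (7) and (3) follow with failure probabilities $2e^{-2cl\varepsilon/\kappa^2}$ and $2e^{-cl\varepsilon/\kappa^2}$, respectively. Some dependence on $s$ is unavoidable, since $\Pr(R=0)\to1$ as $s\to\infty$.

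## 6 CONCLUSION AND FUTURE WORK

We have proved the anomaly distance bounds of [1] from three elementary lemmas, for fixed traffic with a positive spectral gap. We have not revisited the time and space counts of [1], or its remarks on the alarm threshold and on privacy. A natural next step is an equally short analysis of the threshold, which would turn the distance bound into a guarantee on the alarms themselves.

## REFERENCES

[1] "Sketch-based Network-wide Traffic Anomaly Detection," manuscript. See also Y. Liu, L. Zhang and Y. Guan, "A distributed data streaming algorithm for network-wide traffic anomaly detection," *ACM SIGMETRICS Performance Evaluation Review*, 2009.

[2] A. Lakhina, M. Crovella and C. Diot, "Diagnosing network-wide traffic anomalies," *SIGCOMM*, 2004.

[3] L. Huang, X. Nguyen, M. Garofalakis, M. I. Jordan, A. Joseph and N. Taft, "In-network PCA and anomaly detection," *NIPS*, 2006.

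[4] V. Sharan, P. Gopalan and U. Wieder, "Efficient anomaly detection via matrix sketching," *NeurIPS*, 2018. arXiv:1804.03065.

[5] T. Sarlós, "Improved approximation algorithms for large matrices via random projections," *FOCS*, 2006.

[6] D. M. Kane and J. Nelson, "Sparser Johnson–Lindenstrauss transforms," *J. ACM*, vol. 61, 2014. arXiv:1012.1577.

[7] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[8] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, pp. 1–46, 1970.

[9] Y. Yu, T. Wang and R. J. Samworth, "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, vol. 102, 2015. arXiv:1405.0680.

[10] V. Q. Vu and J. Lei, "Minimax sparse principal subspace estimation in high dimensions," *Ann. Statist.*, vol. 41, pp. 2905–2947, 2013.

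[11] R.-C. Li, "Approximations of extremal eigenspace and orthonormal polar factor," arXiv:2601.04479, 2026.

[12] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, 1990.

[13] B. Babcock, M. Datar, R. Motwani and L. O'Callaghan, "Maintaining variance and k-medians over data stream windows," *PODS*, 2003.

[14] L. Zhang and Y. Guan, "Variance estimation over sliding windows," *PODS*, 2007.
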